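\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\journal{}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the central limit theorems for modified Pillai's trace statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This study concerns the two modified Pillai's trace statistics with which Zhang, Hu and Bai test whether two covariance matrices are equal when the dimension is proportional to the sample sizes. The null distributions of these statistics were derived by residue calculations from the central limit theorem for linear spectral statistics of Beta matrices. We give a direct proof, in which the rows of the data matrix are orthogonalized one at a time. The proof has three features: (1) it uses no Stieltjes transform, limiting spectral distribution, bound on extreme eigenvalues or contour integral; (2) it needs only finite fourth moments, and the two samples may have different laws and unknown means; and (3) one calculation covers dimensions below, equal to and above either sample size. We also correct a sign in the asymptotic mean of the first statistic, and we find the shift that arises when sample sizes are used in place of degrees of freedom.
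\end{abstract}

\end{frontmatter}

\section{Introduction}

Many multivariate procedures assume that two populations share a covariance matrix, and the classical tests of this assumption break down when the dimension is comparable to the sample sizes. The testing problem is
\begin{equation}\label{hypo}
H_0:\Sigma_1=\Sigma_2\quad\text{versus}\quad H_1:\Sigma_1\neq\Sigma_2 .
\end{equation}
Li and Chen \cite{LiChen} based a test on the Frobenius norm of $\Sigma_1-\Sigma_2$, and Cai et al.\ \cite{CaiLiuXia} used the largest standardized difference of entries. Bai et al.\ \cite{Bai2009} corrected the likelihood ratio test (LRT) for the effect of the dimension, Zheng et al.\ \cite{ZBY} allowed unknown means, and Zhang et al.\ \cite{ZHB2019} adapted the LRT to dimensions that exceed the sample sizes.

Our subject is the pair of trace statistics that Zhang et al.\ \cite{ZHB2020} proposed for \eqref{hypo}. For $l=1,2$, let $z^{(l)}_1,\dots,z^{(l)}_{N_l}$ be a $p$-dimensional sample with sample mean $\bar z^{(l)}$. Put $n_l=N_l-1$, $n=n_1+n_2$, $c_l=n_l/n$ and
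\[
W_l=\sum_{j=1}^{N_l}(z_j^{(l)}-\bar z^{(l)})(z_j^{(l)}-\bar z^{(l)})',\qquad S_l=\frac{W_l}{n_l}.
\]
Let $\lambda_1,\dots,\lambda_p\in[0,1]$ be the eigenvalues of the Beta matrix
\[
B=S_1\Big(S_1+\frac{n_2}{n_1}S_2\Big)^{-1}=W_1(W_1+W_2)^{-1}.
\]
The modified Pillai's trace statistics are
\[
\cL=\sum_{0<\lambda_i<1}\lambda_i,\qquad
\tL=\sum_{0<\lambda_i<1}\Big[c_1\Big(\frac{\lambda_i}{c_1}-1\Big)^2+c_2\Big(\frac{1-\lambda_i}{c_2}-1\Big)^2\Big].
\]
They may be defined arbitrarily when $W_1+W_2$ is singular, because we show that the probability of this event tends to zero.

The central limit theorems (CLTs) for $\cL$ and $\tL$ in \cite{ZHB2020} rest on a long development in random matrix theory. Bai and Silverstein \cite{BS2004} proved the CLT for linear spectral statistics of sample covariance matrices, and Zheng \cite{Zheng2012} carried it over to $F$ matrices. Bai et al.\ \cite{Bai2015} treated Beta matrices, using these works, bounds on extreme eigenvalues and the weak convergence of the Stieltjes transform along a contour. Zhang et al.\ \cite{ZHB2020} then evaluated the resulting single and double contour integrals. For normal data, the tridiagonal approach of Dumitriu and Paquette \cite{DP} is an alternative. We know of no other earlier proof for general populations.

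The technical tool of the present paper is Gram--Schmidt orthogonalization. Up to constants, the two statistics are $\tr AP$ and $\tr(AP)^2$, where $A$ is a fixed diagonal matrix and $P$ is the projection onto the row space of the centered data. Each new row adds a matrix $uu'$ to $P$, so both traces can be written as sums of quadratic forms in unit vectors $u$. The conditional means and variances of these forms are computed from the same rank-one update, and the martingale CLT finishes the proof. Every matrix in this calculation is bounded deterministically, which is why no eigenvalue estimate is needed. The argument is specific to the two statistics, and we do not reprove the theorem of \cite{Bai2015} for general analytic functions.

Combining orthogonalization with the martingale CLT is Girko's method of perpendiculars \cite{Girko}, which Nguyen and Vu \cite{NV}, Bao et al.\ \cite{BPZ} and Wang et al.\ \cite{WHP} developed for log-determinants. The closest work is that of D\"ornemann \cite{Dornemann}, who applied it to the LRT for \eqref{hypo}, assuming a common continuous law with more than four moments and a dimension smaller than each sample size. Those statistics are functions of the lengths of the perpendiculars, whereas ours are functions of their directions. The concentration of the diagonal entries of a random projection, which we rederive, was studied by Anatolyev and Yaskov \cite{AY}. Lemma \ref{lem:rec} below is a simple instance of the differential equation method (see Wormald \cite{Wormald}). The limiting traces that it produces are those of a free compression (Nica and Speicher \cite{NS}), although the proof does not use this fact.

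Section 2 states the two theorems. Section 3 compares their centering with the one printed in \cite{ZHB2020}. All proofs are in the Appendix.

\section{Asymptotically normal property}

We work under $H_0$ with the model $z_j^{(l)}=\Sigma^{1/2}x_j^{(l)}+\mu^{(l)}$, where $\Sigma$ is positive definite, $\mu^{(l)}$ is arbitrary and $x_j^{(l)}=(x^{(l)}_{1j},\dots,x^{(l)}_{pj})'$. The eigenvalues of $B$ do not depend on $\Sigma$ or $\mu^{(l)}$, so we may take $z_j^{(l)}=x_j^{(l)}$. Limits are taken as $\min\{p,n_1,n_2\}\to\infty$. The assumptions are those of \cite{ZHB2020}:
\begin{enumerate}[(1)]
\item the $x_{ij}^{(l)}$ are independent real random variables whose law depends only on $l$;
\item $y_1:=p/n_1$ and $y_2:=p/n_2$ have limits in $(0,\infty)$;
\item $h^2:=y_1+y_2-y_1y_2$ has a positive limit;
\item $\E x_{ij}^{(l)}=0$, $\E(x_{ij}^{(l)})^2=1$ and $\Delta_l:=\E(x_{ij}^{(l)})^4-3<\infty$.
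\end{enumerate}
We write $\delta_{(\cdot)}$ for an indicator.

\begin{thm}\label{th1}
If (1)--(4) hold, then $T_1:=(\cL-pl_n-\mu_n)/\nu_n\stackrel{D}{\to}\mathcal N(0,1)$, where
\[
l_n=\frac{y_2}{y_1+y_2}-\frac{y_2-1}{y_2}\delta_{(y_2>1)},\qquad
\mu_n=\frac{(\Delta_2-\Delta_1)y_1^2y_2^2h^2}{(y_1+y_2)^4},
\]
\[
\nu_n^2=\frac{2y_1^2y_2^2h^2}{(y_1+y_2)^4}+\frac{(y_1\Delta_1+y_2\Delta_2)y_1^2y_2^2h^4}{(y_1+y_2)^6}.
\]
\end{thm}

\begin{thm}\label{th2}
If (1)--(4) hold, then $T_2:=(\tL-p\tilde l_n-\tilde\mu_n)/\tilde\nu_n\stackrel{D}{\to}\mathcal N(0,1)$, where
\[
\tilde l_n=\frac{y_1y_2}{y_1+y_2}+\frac{(1-y_1)y_2}{y_1^2}\delta_{(y_1>1)}+\frac{y_1(1-y_2)}{y_2^2}\delta_{(y_2>1)},
\]
\[
\tilde\mu_n=\frac{y_1y_2h^2}{(y_1+y_2)^2}
+\frac{\Delta_1y_1^2y_2h^2(h^2+2y_2(y_2-y_1))}{(y_1+y_2)^4}
+\frac{\Delta_2y_2^2y_1h^2(h^2+2y_1(y_1-y_2))}{(y_1+y_2)^4},
\]
\[
\tilde\nu_n^2=\frac{4y_1^2y_2^2h^2(h^2+2(y_1-y_2)^2)}{(y_1+y_2)^4}
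+\frac{4(y_1\Delta_1+y_2\Delta_2)y_1^2y_2^2h^4(y_1-y_2)^2}{(y_1+y_2)^6}.
\]
\end{thm}

\begin{rmk}\label{rmk:diff}
These statements differ from the arXiv text of \cite{ZHB2020} in three respects.
(i) There, $\mu_n$ has the factor $-\Delta_1-\Delta_2$ in place of $\Delta_2-\Delta_1$.
(ii) There, $n_l$ denotes the sample size. Here it denotes the degrees of freedom, as in \cite{ZHB2019} and in the substitution principle of \cite{ZBY}.
(iii) There, $\tL$ is displayed as a double sum over the eigenvalues of $B$ and of $I-B$. We pair $\lambda_i$ with $1-\lambda_i$, as the proof in \cite{ZHB2020} does.
Section 3 shows that Theorem \ref{th1} is false without either of the changes (i) and (ii). It also gives the CLTs for the statistics formed with sample sizes.
\end{rmk}

\begin{rmk}
The constants have a shorter form, which is the one that the proof produces. Put
\[
y=\frac pn,\qquad \tau=1-y,\qquad s=\sqrt{c_1c_2},\qquad \gamma=\frac{c_2-c_1}{s},
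\]
\[
b=y\tau s(\Delta_2-\Delta_1),\qquad \sigma^2=2y\tau+y\tau^2(c_2\Delta_1+c_1\Delta_2).
\]
Since $y_l=y/c_l$, we have $y_1+y_2=y/s^2$, $y_1y_2=y^2/s^2$, $y_1-y_2=\gamma y/s$ and $h^2=y\tau/s^2$. Substitution gives
\begin{equation}\label{const}
\mu_n=sb,\qquad \nu_n^2=s^2\sigma^2,\qquad
\tilde\mu_n=2\gamma yb+\sigma^2-y\tau,\qquad
\tilde\nu_n^2=4\gamma^2y^2\sigma^2+4y^2\tau^2 .
\end{equation}
By assumptions (2) and (3), the numbers $c_1,c_2,y,\tau$ have limits in $(0,1)$. Also $\Delta_l\ge-2$ gives $\sigma^2\ge2y^2\tau$. Hence all four constants converge, and both variances have positive limits.
\end{rmk}

\section{Comparison with the original centering}

An exact symmetry tests the centering. Let $N_1=N_2$, and let the entries of both samples have the same continuous law. Exchanging the samples sends $\lambda_i$ to $1-\lambda_i$. Hence the distribution of $\cL$ is symmetric about half the number of retained eigenvalues, that is, about
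\[
\frac p2-\max\{p-n_2,0\}=pl_n .
\]
The asymptotic mean must therefore vanish. This agrees with Theorem \ref{th1}, whereas the factor $-\Delta_1-\Delta_2$ would give $-\Delta_1y\tau/2$. Moreover, if $p\ge N_2$, replacing $n_l$ by $N_l$ leaves $\cL$ unchanged but increases $pl_n$ by one. Thus the choice between $n_l$ and $N_l$ matters even for normal data.

In general, let $\cL^*,\tL^*,l_n^*,\tilde l_n^*$ be formed from $S_1(S_1+\frac{N_2}{N_1}S_2)^{-1}$, $c_l^*=N_l/(N_1+N_2)$ and $y_l^*=p/N_l$ in place of $B$, $c_l$ and $y_l$. This is the literal reading of \cite{ZHB2020}.

\begin{prop}\label{prop}
If (1)--(4) hold, then
\begin{align*}
\cL^*-pl_n^*&=\cL-pl_n+y^2(c_1-c_2)-\delta_{(p\ge N_2)}+o_P(1),\\
\tL^*-p\tilde l_n^*&=\tL-p\tilde l_n+2y^2+\gamma^2y^2(1-2y)-\frac{c_1}{c_2}\delta_{(p\ge N_1)}-\frac{c_2}{c_1}\delta_{(p\ge N_2)}+o_P(1).
\end{align*}
Hence Theorems \ref{th1} and \ref{th2} hold for the starred quantities once these shifts are added to $\mu_n$ and $\tilde\mu_n$.
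\end{prop}

\section{Appendix}

We quote two standard facts about martingales and a form of Koml\'os's theorem on singular matrices. The latter serves only to count the eigenvalues equal to $0$ or $1$, and it is unnecessary for continuous laws. The $L^q$ norm is denoted by $\|\cdot\|_q$.

\begin{lem}[Theorem 2.10 and Corollary 3.1 in Hall and Heyde \cite{HH}]\label{lem:mart}
(a) Martingale differences $D_k$ satisfy $\|\sum D_k\|_4^2\le K\sum\|D_k\|_4^2$ with an absolute constant $K$.

(b) For each $n$, let $(D_k)$ be a finite adapted sequence. Suppose that the sum of its conditional means and the sum of its conditional variances, given the past, converge in probability to constants $b_0$ and $v_0>0$, and that $\sum\E D_k^4\to0$. Then $\sum D_k\stackrel{D}{\to}\mathcal N(b_0,v_0)$.
\end{lem}

Part (a) is Burkholder's inequality followed by the triangle inequality. Part (b) is the martingale CLT with Lyapunov's condition.

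\begin{lem}[Proposition 1 in Bruneau and Germinet \cite{BG}]\label{lem:sing}
Fix $\varrho\in(0,1/2)$. Suppose that a $q\times q$ matrix has independent entries, and that each entry $x$ satisfies $\PP(x<x^-)>\varrho$ and $\PP(x>x^+)>\varrho$ for some numbers $x^-<x^+$, which may depend on the entry. Then the matrix is singular with probability $O(q^{-1/2})$, where the constant depends only on $\varrho$.
\end{lem}

\subsection{Adding one row}

Let $X$ be the $p\times(N_1+N_2)$ matrix whose columns are the $x_j^{(1)}$ followed by the $x_j^{(2)}$. Its rows $r_1',\dots,r_p'$ are independent and identically distributed. For a column index $j$, put $(a_j,\kappa_j)=(c_2/s,\Delta_1)$ in the first sample and $(a_j,\kappa_j)=(-c_1/s,\Delta_2)$ in the second. Define
\[
A=\operatorname{diag}(a_j),\qquad
Q_0=\operatorname{diag}\big(I_{N_1}-\mathbf 1\mathbf 1'/N_1,\ I_{N_2}-\mathbf 1\mathbf 1'/N_2\big).
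\]
Then $Q_0$ is an orthogonal projection of rank $n$, and
\begin{equation}\label{A}
AQ_0=Q_0A,\qquad \tr AQ_0=0,\qquad A^2=I+\gamma A .
\end{equation}

We define $Q_1,\dots,Q_p$ recursively. At step $k=0,\dots,p-1$ we suppress the index $k$ and use the subscript $+$ for $k+1$. With $Q=Q_k$ and $r=r_{k+1}$, put
\[
u=\frac{Qr}{|Qr|},\qquad Q_+=Q-uu' .
\]
If $Qr=0$, let $u$ instead be the first nonzero column of $Q$, normalized. Thus $Q$ is always an orthogonal projection of rank $n-k$, determined by the first $k$ rows. For $0\le k\le p$, put
\[
m=n-k,\qquad t=\frac mn\in[\tau,1],\qquad \omega=\frac\tau t,\qquad M=QAQ .
\]
Then
\begin{equation}\label{update}
M_+=(I-uu')M(I-uu').
\end{equation}
We write $\E_k$ for expectation given the first $k$ rows. A sum without an index runs over $0\le k<p$. All estimates are uniform in the step $k$ and in the coordinate $j$. ``Bounded'' means bounded by a nonrandom constant, in operator norm for matrices.

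\begin{lem}\label{lem:row}
We have $\PP(Qr=0)=o(1/n)$. Let $F=QFQ$ and $G=QGQ$ be bounded symmetric matrices of trace zero, determined by the first $k$ rows. Then, with nonrandom error bounds that are uniform in $F$ and $G$,
\begin{align}
\E_k\,u'Fu&=-\frac1{m^2}\sum_j\kappa_jF_{jj}Q_{jj}+o(1/n),\label{m1}\\
\E_k(u'Fu)(u'Gu)&=\frac1{m^2}\Big(2\tr FG+\sum_j\kappa_jF_{jj}G_{jj}\Big)+o(1/n),\label{m2}\\
\E_k(u'Fu)^4&=o(1/n).\label{m4}
\end{align}
In particular, $\E_k\,u'Fu=O(1/n)$ and $\|u'Fu\|_2=O(n^{-1/2})$.
\end{lem}

\begin{proof}
Since $r=(x_j)$ is independent of the first $k$ rows, it suffices to treat an arbitrary sequence of nonrandom $Q,F,G$. For a bounded symmetric matrix $H$,
\[
r'Hr-\tr H=\sum_jH_{jj}(x_j^2-1)+2\sum_jx_j\sum_{i<j}H_{ij}x_i .
\]
The variables $x_j^2-1$ and $x_ix_j$ $(i<j)$ are mutually orthogonal, so for two such matrices
\begin{equation}\label{cov}
\operatorname{Cov}(r'Hr,r'\tilde Hr)=2\tr H\tilde H+\sum_j\kappa_jH_{jj}\tilde H_{jj}.
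\end{equation}
Two applications of Lemma \ref{lem:mart}(a) show that the double sum has $L^4$ norm $O((\tr H^2)^{1/2})=O(\sqrt n)$. Given $\epsilon>0$, split each $x_j^2-1$ into a bounded centered function of $x_j$ and a remainder of $L^2$ norm at most $\epsilon$. This writes $n^{-1/2}(r'Hr-\tr H)$ as a term that stays bounded in $L^4$ plus a term of $L^2$ norm $O(\epsilon)$. Hence $(r'Hr-\tr H)^2/n$ is uniformly integrable.

Put $e=r'Qr/m-1$, $f=r'Fr/m$ and $\phi=u'Fu$. Then $\phi$ is bounded and, even when $Qr=0$,
\[
\phi=f-e\phi .
\]
Since $ne^2$ and $nf^2$ are uniformly integrable, so is $n\phi^2$. In particular, $e$ and $\phi$ tend to zero in probability. A uniformly integrable sequence, multiplied by a bounded sequence that tends to zero in probability, tends to zero in $L^1$. Therefore
\[
\PP(Qr=0)=\E e^2\delta_{(e=-1)},\qquad \E\phi^4\qquad\text{and}\qquad \E(\phi-f)^2=\E e^2\phi^2
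\]
are all $o(1/n)$. The last estimate, its analogue for $G$ and \eqref{cov} give \eqref{m2}. Finally, $\E f=0$, so $\E\phi=-\E e\phi=-\E ef+o(1/n)$. This is \eqref{m1}, by \eqref{cov} and $\tr FQ=0$.
\end{proof}

We use two abbreviations. We write $Z\approx\tilde Z$ if $\E|Z-\tilde Z|\to0$; such relations between bounded variables may be multiplied. We call a function $\varepsilon$ of the first $k+1$ rows \emph{negligible} if
\[
\E|\E_k\varepsilon|+\E\varepsilon^2=o(1/n),
\]
and we write $\simeq$ for equality up to a negligible term. A bounded $\varepsilon$ with $\E|\varepsilon|=o(1/n)$ is negligible.

\begin{lem}\label{lem:rec}
(a) Let $g,v$ be vectors of bounded length in the range of $Q$, determined by the first $k$ rows. Let $\psi$ be a bounded function of the first $k+1$ rows with $\|\psi\|_2=O(n^{-1/2})$. Then
\[
(g'u)(v'u)\simeq g'v/m,\qquad \psi\,(g'u)(v'u)\simeq0 .
\]
(b) Let $Z=Z_k$ be bounded and determined by the first $k$ rows. If $Z_+\simeq(1-q/m)Z$ for a fixed integer $q$, then $Z\approx t^qZ_0$ for $0\le k\le p$.
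\end{lem}

\begin{proof}
(a) Take $F=G=(gv'+vg')/2-(g'v/m)Q$ in Lemma \ref{lem:row}. Here $\sum_jF_{jj}^2\le\tr F^2=O(1)$, and so $\sum_j|F_{jj}|=O(\sqrt n)$. Thus \eqref{m1} and \eqref{m2} are $o(1/n)$, which is the first claim. It implies $\|(g'u)(v'u)\|_2=o(n^{-1/2})$, and the Cauchy--Schwarz inequality gives the second.

(b) Since $(t_+/t)^q=1-q/m+O(n^{-2})$, the increments of $Z/t^q$ are negligible. Their conditional means add up to $o(1)$ in $L^1$, and what remains is a martingale with variance $o(1)$.
\end{proof}

\subsection{The first statistic}

Put $P=Q_0-Q_p$, $U=\tr AP$ and $V=\tr(AP)^2$.

\begin{proof}[Proof of the limit part in Theorem \ref{th1}]
By Lemma \ref{lem:row}, with probability tending to one, $Qr\ne0$ at every step. The vectors $u$ are then the Gram--Schmidt basis of the rows of $Y=XQ_0$. Hence $W_1+W_2=YY'$ is invertible and $P=Y'(YY')^{-1}Y$. Since $sYAY'=W_1-c_1(W_1+W_2)$, the numbers $w_i=(\lambda_i-c_1)/s$ are the eigenvalues of $YAY'(YY')^{-1}$, and
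\begin{equation}\label{power}
\sum_{i=1}^pw_i^q=\tr(AP)^q,\qquad q\ge1 .
\end{equation}

The range of $W_l$ is spanned by the $n_l$ vectors $x_j^{(l)}-x_{N_l}^{(l)}$, $j\le n_l$. Given $x_{N_l}^{(l)}$, their entries are independent translates of a fixed nondegenerate law. Lemma \ref{lem:sing}, applied to a largest square submatrix, shows that $W_l$ has rank $\min\{p,n_l\}$ with probability tending to one. In that case the eigenvalues $0$ and $1$ of $B$ have multiplicities $d_1$ and $d_2$, where $d_l=\max\{p-n_l,0\}$. Since $pl_n=pc_1-d_2$, we have, with probability tending to one,
\begin{equation}\label{L1}
\cL-pl_n=sU .
\end{equation}
\end{proof}

\begin{proof}[Proof of the mean part in Theorem \ref{th1}]
From now on, put
\[
\alpha=\frac{\tr M}{m},\qquad F=M-\alpha Q,\qquad \xi=u'Fu,\qquad \theta_q=u'M^qu .
\]
We have $\tr M_+=\tr M-\theta_1$ and $\theta_1=\alpha+\xi$, so
\[
\alpha_+=\alpha-\frac{\xi}{m-1},\qquad \alpha_0=0 .
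\]
Lemma \ref{lem:row} gives $\E_k\xi=O(1/n)$ and $\|\xi\|_2=O(n^{-1/2})$. Splitting $\alpha$ into a sum of conditional means and a martingale, we get $\|\alpha\|_2=O(1/n)$, and hence $\|\theta_1\|_2=O(n^{-1/2})$. Since $m_p/(m-1)=\omega+O(1/n)$, we also get
\begin{equation}\label{U}
U=-m_p\alpha_p=\sum\omega\xi+o_P(1).
\end{equation}

Now use \eqref{update} and Lemma \ref{lem:rec}(a), with $g,v$ taken from the $j$th columns of $Q$ and $M$:
\begin{align*}
(Q_+)_{jj}&=Q_{jj}-u_j^2\simeq(1-1/m)Q_{jj},\\
(M_+)_{jj}&=M_{jj}-2u_j(Mu)_j+\theta_1u_j^2\simeq(1-2/m)M_{jj}.
\end{align*}
The initial values are $1+O(1/n)$ and $a_j+O(1/n)$, so Lemma \ref{lem:rec}(b) yields
\begin{equation}\label{diag}
Q_{jj}\approx t,\qquad F_{jj}\approx M_{jj}\approx t^2a_j .
\end{equation}
Since $n^{-1}\sum_j\kappa_ja_j=s(\Delta_1-\Delta_2)+O(1/n)$, formula \eqref{m1} gives $n\E_k\xi\approx ts(\Delta_2-\Delta_1)$. As $\omega t=\tau$, we conclude that
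\begin{equation}\label{mean1}
\sum\omega\,\E_k\xi\approx y\tau s(\Delta_2-\Delta_1)=b .
\end{equation}
\end{proof}

\begin{proof}[Proof of the variance part in Theorem \ref{th1}]
Every matrix $H=QHQ$ of trace zero satisfies
\begin{equation}\label{FH}
\tr FH=\tr AH=\sum_ja_jH_{jj}.
\end{equation}
Also $n^{-1}\sum_ja_j^2\approx1$ and $n^{-1}\sum_j\kappa_ja_j^2\approx c_2\Delta_1+c_1\Delta_2$. Hence \eqref{diag} gives $n^{-1}\tr F^2\approx t^2$, and \eqref{m2} gives $n\E_k\xi^2\approx2+t^2(c_2\Delta_1+c_1\Delta_2)$. Passing from a Riemann sum to an integral,
\begin{equation}\label{var1}
\sum\omega^2\E_k\xi^2\approx\tau^2\int_\tau^1\Big(\frac2{t^2}+c_2\Delta_1+c_1\Delta_2\Big)\mathrm dt=\sigma^2 .
\end{equation}
Moreover, $\sum(\E_k\xi)^2=O(1/n)$, and $\sum\E\xi^4\to0$ by \eqref{m4}. Lemma \ref{lem:mart}(b), applied to the sum in \eqref{U}, shows that $(U-b)/\sigma\stackrel{D}{\to}\mathcal N(0,1)$. By \eqref{L1} and \eqref{const}, this is Theorem \ref{th1}.
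\end{proof}

\subsection{The second statistic}

\begin{proof}[Proof of the limit part in Theorem \ref{th2}]
The summand in $\tL$ is $w_i^2$. It equals $c_1/c_2$ at $\lambda_i=0$ and $c_2/c_1$ at $\lambda_i=1$, while $p\tilde l_n=py-d_1c_1/c_2-d_2c_2/c_1$. Thus \eqref{power} gives, with probability tending to one,
\begin{equation}\label{L2}
\tL-p\tilde l_n=V-py .
\end{equation}
By \eqref{A},
\[
V=\tr A^2Q_0-2\tr A^2Q_p+\tr M_p^2=n-2m_p+2\gamma U+\tr M_p^2 .
\]
Since $py=(n-m_p)^2/n$, it follows that
\begin{equation}\label{V}
V-py=2\gamma U+\tr M_p^2-m_p^2/n .
\end{equation}
\end{proof}

\begin{proof}[Proof of the mean part in Theorem \ref{th2}]
Put
\[
\beta=\frac{\tr M^2}{m},\qquad G=M^2-\beta Q-\gamma tF,\qquad \zeta=u'Gu .
\]
The multiple of $F$ is chosen so that the diagonal of $G$ will vanish asymptotically. We have $\tr M_+^2=\tr M^2-2\theta_2+\theta_1^2$ and $\theta_2=\beta+\gamma t\xi+\zeta$, so
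\begin{equation}\label{beta}
\frac{\beta_+}{m-2}=\frac{\beta}{m-1}+\frac{\theta_1^2-2\gamma t\xi-2\zeta}{(m-1)(m-2)},\qquad \beta_0=1 .
\end{equation}
The last numerator has $L^2$ norm $O(n^{-1/2})$. Summing over the first $k$ steps shows that $\|\beta-t\|_2=O(n^{-1/2})$, and hence $\|\theta_2-t\|_2=O(n^{-1/2})$. Next sum \eqref{beta} over all steps and multiply by $m_p(m_p-1)$. Since $m_p(m_p-1)/(n-1)-m_p^2/n=-y\tau+O(1/n)$, this gives
\[
\tr M_p^2-m_p^2/n=-y\tau+\sum\omega^2(\theta_1^2-2\gamma t\xi-2\zeta)+o_P(1).
\]
Here $\E|\theta_1^2-\xi^2|=O(n^{-3/2})$, and the martingale $\sum\omega^2(\xi^2-\E_k\xi^2)$ has variance $o(1)$ by \eqref{m4}. So $\sum\omega^2\theta_1^2\approx\sigma^2$ by \eqref{var1}. Also $\sum\omega^2t\xi=\tau\sum\omega\xi$. With \eqref{U}, equation \eqref{V} becomes
\begin{equation}\label{V2}
V-py=\sigma^2-y\tau+\sum(2\gamma y\,\omega\xi-2\omega^2\zeta)+o_P(1).
\end{equation}

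By \eqref{update}, Lemma \ref{lem:rec}(a) and $tQ_{jj}/m\simeq t/n$,
\begin{align*}
(M_+^2)_{jj}&=(M^2)_{jj}-2u_j(M^2u)_j+\theta_2u_j^2-\big((Mu)_j-\theta_1u_j\big)^2\\
&\simeq(1-3/m)(M^2)_{jj}+t/n .
\end{align*}
The sequence $t^2$ satisfies the same relation, because $t_+^2\simeq t^2-2t/n$. Hence Lemma \ref{lem:rec}(b) applies to $(M^2)_{jj}-t^2$ with $q=3$. Its initial value is $a_j^2-1+O(1/n)=\gamma a_j+O(1/n)$. Together with \eqref{diag} and $\beta\approx t$, this gives
\begin{equation}\label{diag2}
(M^2)_{jj}\approx t^2+\gamma t^3a_j,\qquad G_{jj}\approx0 .
\end{equation}
Thus $n\E_k\zeta\approx0$ by \eqref{m1}. By \eqref{mean1}, the conditional means of the summands in \eqref{V2} add up to $2\gamma yb+o_P(1)$.
\end{proof}

\begin{proof}[Proof of the variance part in Theorem \ref{th2}]
By \eqref{FH} and \eqref{diag2}, $n^{-1}\tr FG\approx0$. To find $\tr G^2$, put $R=n^{-1}\tr M^4$ and expand
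\[
\tr M_+^4=\tr(M-Muu')^4=\tr M^4-4\theta_4+4\theta_1\theta_3+2\theta_2^2-4\theta_1^2\theta_2+\theta_1^4 .
\]
We know that $\theta_1\approx0$ and $\theta_2\approx t$. Lemma \ref{lem:row}, applied to $M^4-(R/t)Q$, gives $\theta_4\approx R/t$. Therefore
\[
R_+\simeq(1-4/m)R+2t^2/n .
\]
The sequence $2t^3$ satisfies the same relation, and $R_0=1+\gamma^2$ by \eqref{A}. Lemma \ref{lem:rec}(b) yields $R\approx2t^3+(\gamma^2-1)t^4$. Squaring $G+\gamma tF=M^2-\beta Q$ and taking traces, we obtain
\[
n^{-1}\tr G^2\approx R-t\beta^2-\gamma^2t^4\approx t^3(1-t).
\]
Now \eqref{m2} gives $n\E_k\xi\zeta\approx0$ and $n\E_k\zeta^2\approx2t(1-t)$. With \eqref{var1},
\[
\sum\E_k(2\gamma y\,\omega\xi-2\omega^2\zeta)^2
\approx4\gamma^2y^2\sigma^2+8\tau^4\int_\tau^1\frac{1-t}{t^3}\,\mathrm dt
=4\gamma^2y^2\sigma^2+4y^2\tau^2 .
\]
By Lemma \ref{lem:row}, each summand in \eqref{V2} has conditional mean $O(1/n)$ and fourth moment $o(1/n)$. Lemma \ref{lem:mart}(b) and \eqref{const} therefore give $(V-py-\tilde\mu_n)/\tilde\nu_n\stackrel{D}{\to}\mathcal N(0,1)$. By \eqref{L2}, this is Theorem \ref{th2}.
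\end{proof}

\subsection{Sample sizes in place of degrees of freedom}

\begin{proof}[Proof of Proposition \ref{prop}]
The starred Beta matrix is $W_1(W_1+\rho W_2)^{-1}$, where
\[
\rho=\frac{n_1N_2}{n_2N_1}=1-\frac{\gamma}{sn}+O(n^{-2}).
\]
Its eigenvalues $\lambda_i^*$ are the images of the $\lambda_i$ under $\lambda\mapsto\lambda/(\lambda+\rho(1-\lambda))$. This map fixes $0$ and $1$ and sends $c_1$ to $c_1^*$. Hence, uniformly in $i$,
\[
w_i^*:=\frac{\lambda_i^*-c_1^*}{\sqrt{c_1^*c_2^*}}
=\frac{\sqrt\rho\,w_i}{\lambda_i+\rho(1-\lambda_i)}
=w_i-\frac\gamma n\Big(w_i^2-\frac\gamma2w_i\Big)+O(n^{-2}).
\]
We have shown that $U/n=o_P(1)$ and $V/n=y^2+o_P(1)$. Since $n^{-1}\sum_ja_j\approx0$ and $n^{-1}\sum_ja_j^3\approx\gamma$, relations \eqref{diag} and \eqref{diag2} also give
\[
\frac{\tr(AP)^3}{n}=\frac{\tr(A^3Q_0-3A^3Q_p+3A^2M_p-AM_p^2)}{n}\approx\gamma(1-\tau)^3=\gamma y^3 .
\]
By \eqref{power},
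\[
\sum_iw_i^*=U-\gamma y^2+o_P(1),\qquad \sum_i(w_i^*)^2=V+\gamma^2y^2(1-2y)+o_P(1).
\]
It remains to compare the centerings. The eigenvalues $0$ and $1$ still have multiplicities $d_1$ and $d_2$, whereas $l_n^*$ and $\tilde l_n^*$ use the counts $\max\{p-N_l,0\}=d_l-\delta_{(p\ge N_l)}$. The first term of $p\tilde l_n^*$ is $p^2/(n+2)=py-2y^2+o(1)$. Inserting these changes into the derivations of \eqref{L1} and \eqref{L2} gives both formulas.
\end{proof}

\end{document}
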